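# Limits on Expected Return in Adaptive Search for Multi-Class Targets with an Unknown Number of Payloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newstadt, Mu, Wei, How and Hero allocate a sensing budget $\Lambda$ over $N$ locations by minimizing an importance-weighted estimation error. In their simulations this also gives a high expected return when $k$ payloads are later sent to the most promising locations, although the objective does not involve $k$. We determine how far this can hold in the worst case over the model parameters. With unit noise variance and common target variance $\sigma^2$, the objective is tuned to one payload number, $k_0=\sigma^2\Lambda$. Its minimizers fall short of the optimal return by at most a constant times $\min\{N/k,\max\{k/k_0,k_0/k\}\}$. Three-class examples attain this order for large $N$ whenever $12\ln N\le k_0\le N/8$, and the myopic global adaptive policy can lose a factor of order $N/\ln N$. We then consider all policies that do not depend on $k$. With the number of classes unrestricted, the best loss factor that can be guaranteed for all $k$ at once is $(1+o(1))\ln N/\ln\ln N$. A budget of order $\Lambda\ln N$ is necessary and sufficient to guarantee a bounded factor.

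## I. Introduction

This paper studies what a search mission loses when sensing is planned without knowing how many targets can be acted on afterwards. A disaster area, for example, may be surveyed before it is known whether five or five hundred aid packages will be available. With five, it may pay to inspect a small region closely for rare, faint and important targets. With five hundred, it may pay to scan widely for common and conspicuous ones.

Adaptive search by convex cost minimization was developed for one target class in [2], [3], and guarantees on its estimation error were given in [4]. Newstadt et al. [1] extended it to classes of different mission importance and bounded the cost using oracle policies. They also plotted the expected return against the number of payloads and found their policies close to the oracle. Comparing their objective with direct optimization of the return is the first problem they leave open. The bounds in [1], [4] concern estimation error, and the adaptive sensing lower bounds in [5] concern detection and support recovery, so they do not address this question.

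When the number of payloads is known, maximizing the return is a budgeted learning problem. Guha and Munagala [6] gave constant-factor approximations for it by relaxing to single-arm rules and running those rules in sequence. We use the same device. Goel, Khanna and Null [7] related the choice of one alternative to cumulative reward, and our Proposition 1 uses an explore-then-exploit comparison of that kind.

The closest work on an unknown cardinality is that of Kobayashi and Takazawa [8] on knapsack problems with known profits. They gave a logarithmic guarantee and a hard instance of order $\log/\log\log$. Our lower bound shares their pattern of geometric values and multiplicities. Knapsack items, however, compete for capacity by definition, whereas one measurement is informative about every target class. We must therefore prove that searches for different classes cannot share their effort. Lemma 3 does this with an asymptotically exact constant. The idea that different signal strengths are resolved on different time scales goes back at least to Farrell [9].

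We obtain two sets of results. The first determines, up to constants and over a wide range of budgets, the worst-case loss in return from minimizing the objective of [1]. That loss can be of order $N$ with only three classes, which is the order guaranteed without any sensing. The second shows how much any other design can improve on this without knowing $k$. Over models with any number of classes, the best guarantee is asymptotic to $\ln N/\ln\ln N$, and we also find its trade-off with additional budget. The hard instances have a feature emphasized in [1]: more important targets are rarer and fainter.

Section II describes the model. Section III bounds the loss of the objective of [1] and of arbitrary policies. Section IV gives a policy that matches the general bound, and Section V concludes. All proofs are in the appendices.

## II. Model

We use the model of [1], with the empty class labeled $0$ and effort rescaled so that the noise variance is one. The pairs $(C_i,X_i)$, $i=1,\dots,N$, are i.i.d. The class $C_i$ equals $c\in\{0,\dots,K\}$ with probability $p_c>0$. Its importance is $h(c)$, where $h(0)=0$ and $h(c)>0$ otherwise. The amplitude $X_i$ is zero in class $0$. The following is Assumption 1 of [1] and is in force throughout.

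**Assumption 1.** Given $C_i=c\ge1$, we have $X_i\sim\mathcal N(\mu_c,\sigma^2)$, where $\sigma>0$ does not depend on $c$.

Spending effort $\lambda>0$ at location $i$ yields $X_i$ plus independent $\mathcal N(0,1/\lambda)$ noise. A *policy with budget $\Lambda$* measures in any finite number of stages, choosing efforts from the past data and an independent random seed. The total efforts $\tau_i$ must always satisfy $\sum_i\tau_i\le\Lambda$. All model parameters are known. We write $\bar h=\sum_c p_ch(c)$ and $h_{\max}=\max_c h(c)$, and we let $z_i$ be the posterior mean of $h(C_i)$.

### A. Objective functions

By [1, Prop. 1], the importance-weighted estimation error of a policy $\pi$ is
$$J(\pi)=\mathbb E\sum_i\frac{h(C_i)}{\sigma^{-2}+\tau_i}.\tag{1}$$
Minimizing $J$ is the same as maximizing the normalized error reduction
$$V(\pi)=N\bar h-\frac{J(\pi)}{\sigma^2}=\mathbb E\sum_i h(C_i)\,\omega_i=\mathbb E\sum_i z_i\omega_i,\qquad \omega_i=\frac{\sigma^2\tau_i}{1+\sigma^2\tau_i}.\tag{2}$$
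Let $V^*$ be the supremum of $V$ over policies with budget $\Lambda$, and let $V_2^*$ be the supremum over those with two stages.

The *global adaptive* (GA) policy of [1] has $T$ stages of budget $\Lambda/T$ each. In every stage it chooses the efforts $\lambda_i$ that minimize $\sum_i z_i/(\sigma^{-2}+\tau_i+\lambda_i)$ at the current values of $z_i$ and $\tau_i$.

After sensing, $k\in\{1,\dots,N\}$ payloads go to the locations with the largest $z_i$. The expected return is
$$R(\pi,k)=\max_{S}\ \mathbb E\sum_{i\in S}h(C_i),\tag{3}$$
where $S$ ranges over data-dependent sets of at most $k$ locations. Let $R^*(\Lambda,k)$ be the supremum of (3) over policies with budget $\Lambda$. The *loss* of $\pi$ is
$$\ell(\pi,k)=R^*(\Lambda,k)/R(\pi,k).$$
We keep the benchmark $R^*(\Lambda,k)$ when $\pi$ is given a larger budget. Since $k\bar h\le R(\pi,k)\le N\bar h$, every policy satisfies
$$\ell(\pi,k)\le N/k.\tag{4}$$

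### B. Single-location rules

A *rule* measures one location in finitely many stages, possibly at random, and then decides whether to mark it. Let $b$ be its mean effort, $m$ a sure upper bound on its effort, $a$ its marking probability, and $r=\mathbb E[h(C)\mathbf 1\{\text{marked}\}]$ its reward. The next two lemmas adapt the method of [6].

**Lemma 1.** Let $n\le N$ and $m<\Lambda$. Let $\pi$ apply a rule to locations $1,\dots,n$ in turn, starting a new location only if at most $\Lambda-m$ has been spent. Then $\pi$ has budget $\Lambda$ and
$$R(\pi,k)\ge nr\,\bigl[1-\Pr(B_n>\Lambda-m)-\Pr(A_n\ge k)\bigr],$$
where $B_n$ and $A_n$ are the total effort and the number of marks in $n$ independent runs of the rule.

For $0<\eta<1$ and $x>0$, define
$$U(x)=N\sup\{r:\ b\le\Lambda/N,\ m\le\eta\Lambda,\ a\le x/N\},\qquad D=\min\{N,h_{\max}/\bar h\}.$$

**Lemma 2.** The function $U$ is nondecreasing, and $U(x)/x$ is continuous and nonincreasing. Moreover, $U(N)=N\bar h$, $U(1)\le D\bar h$, and
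$$R^*(\Lambda,k)\le\Bigl(1+\frac1{\eta k}\Bigr)U(k).\tag{5}$$

*Proofs:* See Appendix A.

## III. Performance Bounds

### A. Policies that minimize the estimation error

Define
$$k_0=\sigma^2\Lambda,\qquad \Gamma(k)=\min\Bigl\{\frac Nk,\ \max\Bigl\{\frac k{k_0},\frac{k_0}k\Bigr\}\Bigr\}.$$
The weights $\omega_i$ in (2) lie in $[0,1]$ and sum to at most $k_0$. They therefore act as a fractional assignment of $k_0$ payloads.

**Proposition 1.** If $\pi$ has budget $\Lambda$ and $V(\pi)\ge V^*/2$, then $\ell(\pi,k)\le600\,\Gamma(k)$ for all $k$.

*Proof:* See Appendix B.

The proof uses $\sigma$ only through the constant in (1). If $k$ is known, replacing $\sigma^{-2}$ in (1) by $\Lambda/k$ thus gives an objective of the same form whose minimizers have bounded loss. Without this change, the order in Proposition 1 is attained.

**Proposition 2.** There are absolute constants $\kappa>0$ and $N_0$ with the following property. Let $N\ge N_0$, $12\ln N\le k_0\le N/8$, $1\le k\le N$ and $T\ge1$. Then there are a model with two target classes and a budget with $\sigma^2\Lambda=k_0$ such that:

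(a) Every policy with budget $\Lambda$ and $V(\pi)\ge V_2^*-N^{-2}$ has $\ell(\pi,k)\ge\kappa\,\Gamma(k)$.

(b) If $k\le k_0\le N/\ln N$, the $T$-stage GA policy has $\ell(\pi,k)\ge\kappa k_0/k$.

*Proof:* See Appendix C.

Part (a) covers the minimizers of $J$ for every number of stages greater than one. For one payload, their loss can be of order $N$, matching the trivial bound (4). The loss of the GA policy can be of order $N/\ln N$. In these examples, refining the amplitudes of targets already found reduces $J$ faster than searching for the targets that the payloads should go to.

### B. Arbitrary policies

In a sequential test [10], a small probability $s$ of detecting amplitude $\mu$ costs about $2s/\mu^2$ in mean effort at an empty location. The next lemma shows that these costs add over well-separated amplitudes, even though all the tests can use the same observations.

**Lemma 3.** Let $0<\gamma<1$, and let $\mu_1>\dots>\mu_K>0$ satisfy $\mu_j/\mu_{j+1}\ge e^{1/\gamma^2}$. Let $W$ be a standard Brownian motion for a filtration $(\mathcal F_t)$, let $\tau$ be a bounded stopping time, and put $L_j(t)=\exp(\mu_jW_t-\mu_j^2t/2)$. There are numbers $s_j\ge0$ with
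$$\sum_j s_j\le(1+8\gamma)\,\mathbb E\tau\tag{6}$$
such that, for every $j$ and every $\mathcal F_\tau$-measurable $\phi\in[0,1]$,
$$\mathbb E[\phi L_j(\tau)]\le\frac{e^\gamma}{\gamma}\,\mathbb E\phi+\frac{e^\gamma}{1-\gamma}\cdot\frac{\mu_j^2s_j}{2}.\tag{7}$$

*Proof:* See Appendix D.

The constant in (6) does not depend on $K$. We apply the lemma to a scene in which each of $K$ payload numbers calls for a different class.

**Proposition 3.** Let $0<\gamma\le1/100$, $g\ge2$ and $\beta\ge1$, and let $K\ge1$ be an integer. Put
$$q=\lceil e^{2/\gamma^2}\rceil,\qquad N_1=Kg\,(qg)^K/\gamma^6.$$
For every $N\ge N_1$, there are a model with $K$ target classes and a budget $\Lambda$ such that every policy with budget $\beta\Lambda$ satisfies
$$\min_k\frac{R(\pi,k)}{R^*(\Lambda,k)}\le(1+30\gamma)\Bigl(\frac\beta K+\frac4{\gamma^2g}\Bigr).\tag{8}$$

*Proof:* See Appendix E.

Take $\beta=1$, $\gamma$ small and then $g$ large. For fixed $K$ and $N\to\infty$, there are models with $K$ target classes in which every policy has loss at least $K-o(1)$ at some $k$. In the three-class setting of [1], this is a loss of about 3 dB.

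## IV. Search Policies

### A. A policy for all payload numbers

The following policy divides its effort among rules designed for geometrically spaced values of the return per payload.

**Algorithm 1** (integer inputs $\rho,\beta\ge1$; set $\delta=\rho^{-1/5}$ and $\eta=\delta^3$, and suppose $\delta<1/7$).

1. With probability $\delta$, run a policy with budget $\Lambda$ whose one-payload return is at least $(1-\delta)R^*(\Lambda,1)$, and stop.
2. Put $u(x)=U(x)/x$. For $j=1,\dots,\beta\rho$, let $x_j=\max\{x\in[1,N]:u(x)\ge u(1)\rho^{-j}\}$.
3. For each $j$, choose a rule that is feasible for $U(x_j)$ and has $Nr\ge(1-\delta)U(x_j)$. Divide these rules into $\beta$ groups of $\rho$.
4. For each group, make one pass over the scene with budget $\Lambda$, as in Lemma 1. Independently at each location, select one rule of the group, each with probability $(1-\delta)/\rho$, or skip the location with probability $\delta$.

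**Proposition 4.** Let $\rho,\beta\ge1$ be integers with $\beta\rho\ln\rho\ge\ln D$. In every model there is a policy with budget $\beta\Lambda$ such that
$$R(\pi,k)\ge\frac{1-7\rho^{-1/5}}{\rho}\,R^*(\Lambda,k)\qquad\text{for all }k.$$
When the right side is positive, Algorithm 1 is such a policy.

*Proof:* See Appendix F.

### B. Comparison of the bounds

Let $P(N,\beta)$ be the supremum of $\inf_\pi\max_k\ell(\pi,k)$ over all budgets $\Lambda$ and all models with $N$ locations and any number of classes. The infimum is over policies with budget $\beta\Lambda$. Thus $P(N,\beta)$ is the best guarantee available to a design that knows everything about the model but does not know $k$.

**Proposition 5.** Let $\beta=\beta(N)$ be a positive integer such that $y=(\ln N)/\beta\to\infty$. Then
$$P(N,\beta)=(1+o(1))\frac{y}{\ln y}.$$
In particular, $P(N,1)=(1+o(1))\ln N/\ln\ln N$. For an arbitrary sequence of positive integers $\beta(N)$, the quantity $P(N,\beta)$ is bounded if and only if $\beta=\Omega(\ln N)$.

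*Proof:* See Appendix F.

The table lists the worst-case loss over models, budgets and payload numbers when no additional budget is given.

| Sensing policy | Worst-case loss |
|---|---|
| Any policy, including no sensing | at most $N$ |
| Minimizer of $J$ (two or more stages) | $\Theta(N)$ |
| GA policy (any $T$) | $\Omega(N/\ln N)$ |
| Best policy that does not know $k$ | $(1+o(1))\ln N/\ln\ln N$ |

## V. Conclusion

The importance-weighted estimation error is a constant-factor proxy for expected return near the payload number $k_0=\sigma^2\Lambda$, and it can be a poor proxy elsewhere. A different design reduces the worst-case loss from order $N$ to $(1+o(1))\ln N/\ln\ln N$. No further reduction is possible without more budget or some knowledge of $k$.

These are worst-case statements, and they do not contradict the particular simulation in [1]. The constants in Propositions 1 and 2 have not been optimized. Algorithm 1 uses many stages and near-optimal single-location rules, and we make no claim about its computational cost. It remains open whether a fixed number of classes always permits a loss bounded independently of $N$ and the other parameters.

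## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Couple the policy with $n$ unrestricted independent runs, and send payloads to the first $k$ marked locations. If $B_{i-1}\le\Lambda-m$ and $A_{i-1}<k$, then location $i$ is examined and a payload is available for it. This event is independent of run $i$ and of $C_i$, and its probability is at least the bracket in the lemma. Summing the rewards over $i$ proves the claim. ∎

*Lemma 2.* Monotonicity of $U$ is immediate. Choosing at random between two rules averages their values of $b$, $a$ and $r$, so $U$ is concave. A nonnegative concave function on $(0,\infty)$ is continuous, and its ratio to $x$ is nonincreasing. We always have $r\le\min\{\bar h,ah_{\max}\}$, and marking without measuring gives $r=\bar h$. This proves the claims about $U(1)$ and $U(N)$.

Now take a policy $\pi$ with budget $\Lambda$ and an optimal selection $S$ in (3). Build a rule by placing the real location at a uniformly random index $I$, simulating the other locations from the prior, and running $\pi$. If a measurement would take the effort at $I$ above $\eta\Lambda$, stop before it and mark. Otherwise mark if $I\in S$.

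In a full run, at most $1/\eta$ locations have $\tau_i>\eta\Lambda$. The rule therefore has $b\le\Lambda/N$ and $a\le(k+1/\eta)/N$. It marks whenever the full run would select $I$, so $r\ge R(\pi,k)/N$. Hence $R^*(\Lambda,k)\le U(k+1/\eta)$, and (5) follows because $U(x)/x$ is nonincreasing. ∎

## Appendix B: Proof of Proposition 1

We first show that
$$R^*(\Lambda/2,k)\ge R^*(\Lambda,k)/100.\tag{9}$$
Take $\eta=1/4$, so that $R^*(\Lambda,k)\le5U(k)$. Given a rule feasible for $U(k)$, use it with probability $1/10$ and otherwise do nothing. Apply Lemma 1 with $n=N$, budget $\Lambda/2$ and $m=\Lambda/4$. By Markov's inequality, the two probabilities there are at most $0.4$ and $0.1$. Thus $R^*(\Lambda/2,k)\ge U(k)/20$, which gives (9).

Next, run any policy with budget $\Lambda/2$, and then give effort $\Lambda/(2k)$ to each of its $k$ selected locations. Each of them has $\omega_i\ge k_0/(k_0+2k)$. Therefore
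$$V^*\ge\frac{k_0}{k_0+2k}\,R^*(\Lambda/2,k).$$

Finally, put $\theta=\min\{1,k/k_0\}$. For any policy with budget $\Lambda$, the numbers $\theta\omega_i$ lie in $[0,1]$ and sum to at most $k$. Hence $\sum_i\theta\omega_iz_i$ is at most the sum of the $k$ largest $z_i$, and $R(\pi,k)\ge\theta V(\pi)$. Since
$$\frac{\theta k_0}{k_0+2k}\ge\frac13\min\Bigl\{\frac k{k_0},\frac{k_0}k\Bigr\},$$
the hypothesis $V(\pi)\ge V^*/2$ gives $\ell(\pi,k)\le600\max\{k/k_0,k_0/k\}$. Combining this with (4) completes the proof. ∎

## Appendix C: Proof of Proposition 2

Set $\sigma=1$, $\Lambda=k_0$ and $\alpha=10^{-5}$. Let $n=k_0$ if $k\le k_0$, and $n=N$ otherwise. The two target classes are as follows.

| Class | Probability | Importance | Mean |
|---|---|---|---|
| bright | $2k_0/N$ | $1$ | $M$ |
| faint | $p_F=\alpha k/n$ | $h_F=\frac18\max\{1,k_0/k\}$ | $\mu=\sqrt{n/k_0}$ |

Then $p_0>1/2$, $\mu\ge1$ and
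$$w:=p_Fh_F=\frac{\alpha\max\{k,k_0\}}{8n}.$$
The mean $M$ is chosen last, sufficiently large in terms of $N$, $k$, $k_0$ and $T$. Let $\mathcal B$ be the set of bright locations. By the Chernoff bound,
$$\Pr(|\mathcal B|<k_0)\le e^{-k_0/4}\le N^{-3}.\tag{10}$$

**Step 1: the optimal return.** Consider the rule that takes up to $d=\lceil\frac12\ln(1/p_F)\rceil$ measurements of effort $16/\mu^2$ each. It quits as soon as their running average leaves $[\mu/2,M/2]$, and it marks the location if all $d$ averages stay inside.

The average noise after $j$ measurements exceeds $\mu/2$ with probability at most $e^{-2j}$, and likewise for $-\mu/2$. Also $\sum_{j\ge1}e^{-2j}<1/6$. It follows that:

- An empty location takes fewer than $7/6$ measurements on average and is marked with probability at most $p_F$.
- A bright location is dropped after one measurement with probability tending to one as $M\to\infty$.
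- A faint location has $X_i\ge\mu$ with probability $1/2$, so it is marked with probability at least $1/3$ for large $M$.

Since $p_F\le\alpha$, we have $p_Fd<1/2$, and the mean number of measurements is at most $2$. Thus $b\le32\Lambda/n$, $a\le3p_F$ and $r\ge w/3$. Moreover, $m=16d\Lambda/n\le\Lambda/2$ for $N\ge N_0$, because $d\le1+\frac12\ln(n/\alpha)$ and $n\ge12\ln N$.

Apply Lemma 1 to $\lfloor n/200\rfloor$ locations. By Markov's inequality, its two probabilities are at most $0.32$ and $\alpha$. Hence, for an absolute constant $\kappa_1>0$,
$$R^*(\Lambda,k)\ge\lfloor n/200\rfloor\,w/6\ge\kappa_1\max\{k,k_0\}.\tag{11}$$

**Step 2: a change of measure.** Fix a policy and all amplitudes except $X_i$. Let $P_x$ be the law of the data and seed when $X_i=x$. The chain rule gives $\mathrm{KL}(P_0\|P_x)=x^2\mathbb E_0\tau_i/2$, and this divergence is at least $\int(\sqrt{dP_0}-\sqrt{dP_x})^2$. For any statistic $\phi\in[0,1]$, the triangle inequality in $L^2$ then gives
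$$\mathbb E_x\phi\le2\,\mathbb E_0\phi+x^2\,\mathbb E_0\tau_i.$$
Average over $x\sim\mathcal N(\mu,1)$, for which $\mathbb Ex^2\le2\mu^2$, and over the other amplitudes given $\mathcal B$. For $i\notin\mathcal B$, the conditional odds of faint to empty are $p_F/p_0\le2p_F$. Therefore
$$\mathbb E[h(C_i)\phi\mid\mathcal B]\le4w\,\mathbb E[\phi+\mu^2\tau_i\mid\mathcal B],\qquad i\notin\mathcal B.\tag{12}$$

**Step 3: part (a).** Let $\xi=\sum_{i\notin\mathcal B}\tau_i$. We claim that the faint targets contribute at most $\mathbb E\xi/8$ to $V$. If $k>k_0$, this holds because $h_F=1/8$ and $\omega_i\le\tau_i$. If $k\le k_0$, then $\mu=1$ and $w=\alpha/8$, and (12) with $\phi=\omega_i$ bounds the contribution by $\alpha\,\mathbb E\xi$.

By concavity, the bright targets contribute at most $\mathbb E F(\Lambda-\xi)$, where $F(x)=|\mathcal B|x/(|\mathcal B|+x)$, with $F=0$ if $\mathcal B$ is empty. The function $F$ is nondecreasing and concave, and $F'(\Lambda)\ge1/4$ when $|\mathcal B|\ge k_0$. Thus
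$$F(\Lambda-\xi)\le F(\Lambda)-\frac\xi4+\frac{k_0}4\mathbf 1\{|\mathcal B|<k_0\}.$$
Together with (10), this gives
$$V(\pi)\le\mathbb EF(\Lambda)-\mathbb E\xi/8+N^{-2}.$$

Now consider the two-stage policy that first spends $1/M$ everywhere and then divides the remaining budget equally among the locations with observations above $M/2$. As $M\to\infty$, it identifies $\mathcal B$ with probability tending to one. Hence $V_2^*\ge\mathbb EF(\Lambda)-N^{-2}$ for large $M$. Every policy in part (a) therefore has $\mathbb E\xi\le24N^{-2}$, and so $\mu^2\mathbb E\xi\le1$.

Bright targets contribute at most $\min\{k,2k_0\}$ to the return. Using (12) with $\phi=\mathbf 1\{i\in S\}$, we obtain
$$R(\pi,k)\le\min\{k,2k_0\}+4w(k+1)\le\min\{k,2k_0\}+8wk.$$
This is at most $2k$ if $k\le k_0$, and at most $2k_0+k^2/N$ otherwise. By (11), $\ell(\pi,k)\ge\kappa_1\Gamma(k)/3$.

**Step 4: part (b).** Here $\mu=1$ and $w=\alpha/8$. By symmetry and strict convexity, the first GA stage gives every location the effort $v=k_0/(NT)\le1/\ln N$. Let $\zeta_i$ be $\sqrt v$ times the first observation at location $i$. It is $\mathcal N(0,1)$ at an empty location and $\mathcal N(\sqrt v,1+v)$ at a faint one.

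For $N\ge N_0$, with probability at least $1-N^{-3}$, all $i\notin\mathcal B$ have $|\zeta_i|\le3\sqrt{\ln N}$. The log-likelihood ratio of faint to empty at these locations is then at most
$$v\zeta_i^2/2+\sqrt v\,|\zeta_i|\le7.5.$$

Regard the posterior probability of being bright as an estimate of $\mathbf 1\{i\in\mathcal B\}$. Its mean squared error after the first stage tends to zero as $M\to\infty$, and it cannot increase in later stages. For large $M$, a union bound shows that, with probability at least $1-N^{-3}$, these estimates are within $1/N$ of the truth at all locations after each of the $T$ stages.

Suppose that both events occur and that $|\mathcal B|\ge k_0$. From the first stage on, bright locations have $1/2\le z_i\le1+h_F/N\le2$. After the first stage, all other locations have
$$z_i\le2we^{7.5}+1/N<0.01.$$

By the optimality conditions, a GA stage gives effort only to locations that maximize $z_i/(1+\tau_i+\lambda_i)^2$. Some bright location always has $\tau_i+\lambda_i\le\Lambda/|\mathcal B|\le1$, so this maximum is at least $1/8$. By induction, no location outside $\mathcal B$ is measured again, and the posteriors of those locations do not change. All final $z_i$ are therefore at most $2$.

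The exceptional event has probability at most $3N^{-3}$, and $z_i\le N$ always. Hence $R(\pi,k)\le3k$. With (11), both parts hold for $\kappa=\kappa_1/3$. ∎

## Appendix D: Proof of Lemma 3

Define
$$s_j=\mathbb E\int_0^\tau\mathbf 1\{L_j(t)>e^\gamma\}\,dt.$$
If $L_j(t)>e^\gamma$, then $W_t>0$ and $\gamma/W_t\le\mu_j\le2W_t/t$. By the spacing of the $\mu_j$, the number of such indices $j$ is at most
$$1+\gamma^2\ln^+\frac{2W_t^2}{\gamma t}.$$
Let $W^*=\max_{t\le\tau}|W_t|$. Since $\int_0^\infty\ln^+(c/t)\,dt=c$ for $c\ge0$, the integral of this count over $[0,\tau]$ is at most $\tau+2\gamma(W^*)^2$. Doob's inequality gives $\mathbb E(W^*)^2\le4\,\mathbb E\tau$, which proves (6).

For (7), let $\psi(x)=xe^{-\gamma}-1-\ln(xe^{-\gamma})$ for $x>e^\gamma$, and $\psi(x)=0$ otherwise. The derivative $\psi'$ is bounded and absolutely continuous, and $\psi''(x)=x^{-2}\mathbf 1\{x>e^\gamma\}$ almost everywhere. Since $dL_j=\mu_jL_j\,dW$ and $\tau$ is bounded, the Itô–Tanaka formula gives
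$$\mathbb E\,\psi(L_j(\tau))=\mu_j^2s_j/2.$$
For $x\ge e^\gamma/\gamma$ we have $\psi'(x)\ge(1-\gamma)e^{-\gamma}$. As $\psi\ge0$, it follows that for all $x\ge0$,
$$\phi x\le\frac{e^\gamma}\gamma\,\phi+\Bigl(x-\frac{e^\gamma}\gamma\Bigr)^+\le\frac{e^\gamma}\gamma\,\phi+\frac{e^\gamma}{1-\gamma}\,\psi(x).$$
Setting $x=L_j(\tau)$ and taking expectations proves (7). ∎

## Appendix E: Proof of Proposition 3

Set $\Lambda=1$ and $w=\gamma^6/(Kg)$. For $j=1,\dots,K$, define
$$h(j)=g^j,\qquad p_j=wg^{-j},\qquad n_j=q^{K-j}\lceil1/p_K\rceil,$$
$$\mu_j^2=\frac{2\gamma(1+\gamma)}{1-2\gamma}\,n_j,\qquad k_j=\lceil n_jp_j/\gamma\rceil,\qquad R_j=w\mu_j^2/2.$$
Then $1-p_0\le w$, $k_j\le n_j\le N_1$ and $\mu_j/\mu_{j+1}=\sqrt q\ge e^{1/\gamma^2}$. Since $n_jp_j\ge1$ and $R_j\ge w\gamma n_j$,
$$k_j\le2n_jp_j/\gamma\le2R_j\,g^{-j}/\gamma^2.\tag{13}$$
We work with $\sigma=0$ until Step 3.

Represent the data at location $i$ by $Y_i(t)=X_it+W_i(t)$, with independent standard Brownian motions $W_i$. A measurement of effort $\lambda$ after cumulative effort $t$ is $(Y_i(t+\lambda)-Y_i(t))/\lambda$. This reproduces the observation model.

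**Step 1: the return when $k_j$ is known.** Put $\Theta=32\ln\bigl(2/(\gamma^2p_K)\bigr)$. Then $\Theta\le32(3Kg+8/\gamma)$, so
$$w\Theta\le160\gamma^5.\tag{14}$$
Let $m=\Theta/\mu_j^2$. The rule observes $Y$ on a fine dyadic grid in $[0,m]$ and quits if $\mu_jY(t)-\mu_j^2t/2\le-\gamma$ at a grid point. It marks the location if it never quits and $|Y(m)/m-\mu_j|\le\mu_j/4$.

We use two standard first-passage facts for Brownian motion with drift. At an empty location, the continuous process reaches $-\gamma$ in mean time $2\gamma/\mu_j^2$. At a class-$j$ location, it never reaches $-\gamma$ with probability $1-e^{-\gamma}$.

As the grid is refined, the effort of the rule converges almost surely to the minimum of $m$ and the continuous passage time. By bounded convergence, a fine enough grid has mean effort at most $(2\gamma+\gamma^2)/\mu_j^2$ at an empty location. By (14), targets add at most $wm\le\gamma^2/\mu_j^2$ to the overall mean. Using also $n_j\ge1/w$, we get
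$$n_jb\le1-2\gamma,\qquad m\le\frac{w\Theta}{2\gamma}\le\gamma^3.$$

The noise in $Y(m)/m$ has magnitude at least $\mu_j/4$ with probability at most $2e^{-\Theta/32}=\gamma^2p_K$. All other class amplitudes, including zero, are at distance at least $\mu_j/2$ from $\mu_j$. Therefore
$$a\le2p_j,\qquad r\ge w(1-e^{-\gamma}-\gamma^2)\ge w\gamma(1-2\gamma).$$

Apply Lemma 1 to $n_j$ locations. The total effort has variance at most $n_jbm\le\gamma^3$, so Chebyshev's inequality gives $\Pr(B_{n_j}>1-m)\le\gamma$. Markov's inequality gives $\Pr(A_{n_j}\ge k_j)\le2\gamma$. Hence
$$R^*(1,k_j)\ge n_jw\gamma(1-2\gamma)(1-3\gamma)\ge(1-8\gamma)R_j.\tag{15}$$

**Step 2: one policy for all $k_j$.** Fix a policy with budget $\beta$ and a location $i$. Let $\mathcal F_t$ be generated by $Y_i$ on $[0,t]$, the seed, and the entire paths at all other locations. Induction over the stages shows that $\tau_i$ is a bounded stopping time and that all the data are $\mathcal F_{\tau_i}$-measurable.

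Given $C_i=0$, the process $Y_i$ is a Brownian motion for this filtration. By Girsanov's theorem, the law on $\mathcal F_{\tau_i}$ given $C_i=l$ has density $L_l(\tau_i)$ with respect to the law given $C_i=0$.

Apply Lemma 3 at each location, and let $\bar s_l$ be the sum over locations of the resulting numbers $s_l$. They do not depend on the number of payloads, and
$$\sum_l\bar s_l\le(1+8\gamma)\sum_i\mathbb E[\tau_i\mid C_i=0]\le\frac{(1+8\gamma)\beta}{p_0}.\tag{16}$$
For any selection with $|S|\le k_j$, we have $\sum_i\Pr(i\in S\mid C_i=0)\le k_j/p_0$. Since $p_lh(l)=w$, inequality (7) bounds the return from class $l$ by
$$w\sum_i\Pr(i\in S\mid C_i=l)\le\frac{we^\gamma k_j}{\gamma p_0}+\frac{e^\gamma}{1-\gamma}\,R_l\bar s_l.$$

We use this bound for $l\ge j$. The first terms sum to at most $k_j$, because $Kw\le\gamma^6$. The classes $l<j$ together contribute at most $g^{j-1}k_j$. By (13) and $R_l=q^{j-l}R_j$,
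$$\frac{R(\pi,k_j)}{R_j}\le\frac4{\gamma^2g}+\frac{e^\gamma}{1-\gamma}\sum_{l\ge j}q^{j-l}\bar s_l.$$
Average over $j$ and use (16). Since $1/q\le\gamma$ and $p_0\ge1-\gamma$,
$$\frac{e^\gamma(1+8\gamma)}{(1-\gamma)(1-1/q)\,p_0}\le\frac1{1-12\gamma}.$$
Together with (15), this gives
$$\min_j\frac{R(\pi,k_j)}{R^*(1,k_j)}\le\frac1{1-20\gamma}\Bigl(\frac\beta K+\frac4{\gamma^2g}\Bigr)\le(1+25\gamma)\Bigl(\frac\beta K+\frac4{\gamma^2g}\Bigr).\tag{17}$$

**Step 3: positive variance.** Put $\mu_0=0$, and fix the classes, the amplitudes and any policy with budget at most $\beta$. The Kullback–Leibler divergence between the laws of the data under $(\mu_{C_i})_i$ and under $(X_i)_i$ is at most $\frac\beta2\sum_i(X_i-\mu_{C_i})^2$.

By the Pinsker and Jensen inequalities, the joint law of the classes and data thus changes by at most $\sigma\sqrt{\beta N}/2$ in total variation when the variance changes from $0$ to $\sigma^2$. By (3), all returns converge as $\sigma\to0$, uniformly over such policies. Hence (17) implies (8) for sufficiently small $\sigma>0$. ∎

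## Appendix F: Proofs of Propositions 4 and 5

*Proposition 4.* The claim is trivial unless $\delta<1/7$. First let $k<\delta^{-4}$. Since $R^*(\Lambda,k)\le kR^*(\Lambda,1)$, step 1 of Algorithm 1 alone gives
$$R(\pi,k)\ge(1-\delta)\delta^5R^*(\Lambda,k)=(1-\delta)R^*(\Lambda,k)/\rho.$$

Now let $k\ge\delta^{-4}$. By Lemma 2 and the hypothesis, $u(N)\ge u(1)/D\ge u(1)\rho^{-\beta\rho}$, so $x_{\beta\rho}=N$. Let $j$ be the least index with $x_j\ge k$. Then
$$U(x_j)\ge U(k),\qquad u(k)\le u(1)\rho^{1-j}\le\rho\,u(x_j).$$

Consider the pass that contains rule $j$. Keep only the marks made by that rule, and retain each independently with probability $\theta=\min\{1,\rho k/x_j\}$. This affects the selection but not the sensing. The resulting single-location rule satisfies $Nb\le(1-\delta)\Lambda$, $m\le\eta\Lambda$, $Na\le(1-\delta)k$, and
$$Nr\ge(1-\delta)^2\,\frac{\theta\,U(x_j)}\rho=(1-\delta)^2\min\Bigl\{\frac{U(x_j)}\rho,\ k\,u(x_j)\Bigr\}\ge(1-\delta)^2\,\frac{U(k)}\rho.$$
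The variances of $B_N$ and $A_N$ are at most $\eta\Lambda^2$ and $k$. Chebyshev's inequality gives
$$\Pr\bigl(B_N>(1-\eta)\Lambda\bigr)\le\frac\eta{(\delta-\eta)^2}\le2\delta,\qquad\Pr(A_N\ge k)\le\frac1{\delta^2k}\le\delta.$$

By (5), $U(k)\ge(1-\delta)R^*(\Lambda,k)$. The passes are made with probability $1-\delta$, and data from the other passes cannot reduce (3). Lemma 1 therefore yields
$$R(\pi,k)\ge(1-\delta)^4(1-3\delta)\,\frac{R^*(\Lambda,k)}\rho\ge(1-7\delta)\,\frac{R^*(\Lambda,k)}\rho.\qquad∎$$

*Proposition 5.* For the upper bound, let $\rho$ be the least integer with $\rho\ln\rho\ge y$. Then $\rho=(1+o(1))y/\ln y$, and Proposition 4 applies because $D\le N$.

For the lower bound, fix $\gamma\le1/100$ and take $g=y$ and $K=\lfloor(1-\gamma)\ln N/\ln y\rfloor$. Then $K\to\infty$ and
$$\ln N_1=K(\ln y+\ln q)+O(\ln\ln N)\le(1-\gamma+o(1))\ln N,$$
so Proposition 3 applies for large $N$. We have
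$$\frac\beta K=(1+o(1))\frac{\ln y}{(1-\gamma)y},$$
and $4/(\gamma^2g)$ is of smaller order. Hence
$$\liminf\ \frac{\ln y}{y}\,P(N,\beta)\ge\frac{1-\gamma}{1+30\gamma}.$$
Letting $\gamma\to0$ proves the asymptotic formula.

Finally, if $y$ is unbounded, the same argument along a subsequence shows that $P(N,\beta)$ is unbounded. If $y$ is bounded, Proposition 4 with a fixed, sufficiently large $\rho$ shows that $P(N,\beta)$ is bounded. ∎

## References

[1] G. E. Newstadt, B. Mu, D. Wei, J. P. How and A. O. Hero III, "Resource-constrained adaptive search for sparse multi-class targets with varying importance," arXiv:1409.7808, 2014.

[2] E. Bashan, R. Raich and A. O. Hero III, "Optimal two-stage search for sparse targets using convex criteria," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[3] D. Wei and A. O. Hero III, "Multistage adaptive estimation of sparse signals," arXiv:1210.1473, 2012.

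[4] D. Wei and A. O. Hero III, "Performance guarantees for adaptive estimation of sparse signals," arXiv:1311.6360, 2013.

[5] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," arXiv:1206.0648, 2012.

[6] S. Guha and K. Munagala, "Sequential design of experiments via linear programming," arXiv:0805.2630, 2008.

[7] A. Goel, S. Khanna and B. Null, "The ratio index for budgeted learning, with applications," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2009.

[8] Y. Kobayashi and K. Takazawa, "Randomized strategies for cardinality robustness in the knapsack problem," *Theoret. Comput. Sci.*, vol. 699, 2017.

[9] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[10] A. Wald, *Sequential Analysis*. Wiley, 1947.
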